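# Unlocking the Support: Near-Ties Lower the Regret of Sparse-Action Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear bandits on the unit ball of $\mathbb R^d$ when every action has at most $H$ nonzero entries. The existing approach finds the best support, locks it, and pays $\tilde{\mathcal O}(H\sqrt T)$ regret to learn the entries. We show that locking can be suboptimal by an arbitrarily large factor. Let $a_1\ge\dots\ge a_d$ be the magnitudes of the parameter's entries, with $a_H>a_{H+1}$. Up to universal constants, the optimal coefficient of $\sqrt T$ is
$$G=\sum_{i=1}^H\sqrt{1-a_{H+1}^2/a_i^2}.$$
A polynomial-time algorithm attains it by repeatedly playing a coordinate known to be suboptimal. We then determine, up to logarithmic factors and at every horizon, the optimal Bayes regret for a parameter uniform on $[-1,1]^d$. For $H\ge2$ and $d\ge4H$ it is
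$$\min\Big\{\sqrt H\,T,\ \ H\sqrt T,\ \ d\sqrt H+H^{3/2}\sqrt{T/d}\Big\}.$$
At long horizons the regret therefore decreases with the ambient dimension. A learner that is told the best support, but must stay on it, does worse by a factor of order $\sqrt{d/H}$.

## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector and observes its inner product with an unknown parameter, plus noise. If the vector must be sparse, each decision has two parts: which coordinates to use, and how much weight to give each one. This paper studies how the first choice can help in learning the second.

**Linear Bandits with Sparse Actions.** Wang, Chi, Liu, Ye and Chiasserini [1] introduced this model. On the Euclidean ball, their APSEE algorithm samples all coordinates until the best $H$ are certified, and never uses the others again. Its regret is $\tilde{\mathcal O}(H\sqrt T)$ plus a warm-up cost that grows as the gap $a_H-a_{H+1}$ shrinks. Their algorithms for other action sets also lock a support. They prove an $\Omega(H\sqrt T)$ worst-case lower bound.

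**Linear Bandits on Curved Sets.** Without sparsity, Rusmevichientong and Tsitsiklis [2] found Bayes regret of order $d\sqrt T$ on the sphere. Zhang, Hadiji and Combes [3] showed that on an ellipsoid this rate is locally minimax around every nonzero parameter. Bounds of order $d\sqrt T$ without logarithms are now known for all compact action sets [4, 5]. Applied on a locked support, these results give $H\sqrt T$.

**Informative Suboptimal Actions.** In structured bandits with logarithmic regret, it can pay to play an action that is known to be suboptimal [6, 7]. Ma, Cai and Wei [8] measure information by its cost in regret in order to study confidence intervals.

**Motivation.** Locking looks harmless on the ball. The entries of the parameter are unrelated, and once the best support is known, the optimal action depends only on the entries inside it. We ask:

*Is there any reason to use a discarded coordinate after the best support has been identified? If so, how much regret does it save?*

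**Table 1.** Leading regret terms on the ball for large $T$.

| Reference | Actions | Criterion | Upper bound | Lower bound |
|---|---|---|---|---|
| [2] | dense | Bayes, Gaussian prior | $\mathcal O(d\sqrt T)$ | $\Omega(d\sqrt T)$ |
| [3] | dense | local minimax | $\mathcal O(d\sqrt T)$ | $\Omega(d\sqrt T)$ |
| [1] | $H$-sparse | fixed gap (upper), worst case (lower) | $\tilde{\mathcal O}(H\sqrt T)$ | $\Omega(H\sqrt T)$ |
| Theorems 1, 3 | $H$-sparse | local minimax | $\mathcal O(G\sqrt T)$ | $\Omega(G\sqrt T)$ |
| Theorems 2, 4 | $H$-sparse | Bayes, uniform prior | $\mathcal O(H^{3/2}\sqrt{T/d})$ | $\Omega(H^{3/2}\sqrt{T/d})$ |

**Contributions.**

- We give an algorithm with regret $\mathcal O(G\sqrt T)$ plus a logarithmic warm-up term, and a matching finite-horizon lower bound around every parameter with a positive gap. We always have $G\le H$, and $G\to0$ as the top $H+1$ magnitudes approach a tie.
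- We show that beating $H\sqrt T$ requires leaving the optimal support in order $\sqrt T$ rounds, although $\mathcal O(\log T)$ rounds suffice to identify it.
- We determine the Bayes regret, up to a factor $\log^2T$, under the uniform prior used in the simulations of [1]. It has four regimes, including a plateau, and it is not monotone in $d$.

**Comparison with related work.** The lower bound of [1] uses parameters with exactly $H$ nonzero entries. For these $G=H$, so there is no conflict with our results.

Several tools are borrowed. Our first warm-up is essentially that of [1]. Hadamard measurements combined with accept–reject decisions are due to Rejwan and Mansour [9]. Working with a subsample of the candidates is standard for many-armed bandits [10]. Norm-preserving perturbations appear in the lower bound of [3], and our integration by parts follows the proof of the van Trees inequality [11]. To our knowledge, the use of support exchanges to learn the weights is new, as are the coefficient $G$ and the Bayes rate.

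**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_i$ for the standard basis vectors. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The letters $c,C$ denote positive universal constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 Problem Formulation

Let $2\le H<d$ and $\mathcal X_H=\{x\in\mathbb R^d:\|x\|\le1,\ \|x\|_0\le H\}$. The horizon $T$ is known. In round $t$, a possibly randomized policy picks $x_t\in\mathcal X_H$ and observes
$$Y_t=\theta^\top x_t+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians.

Let $a_1\ge\dots\ge a_d$ be the sorted values of $|\theta_i|$, and let $S^\star$ index the largest $H$. Put
$$b=a_{H+1},\qquad \Delta_{\min}=a_H-b,\qquad r=\|\theta_{S^\star}\|.$$
We assume $\Delta_{\min}>0$, which holds almost surely under the uniform prior. The optimal action is $\theta_{S^\star}/r$. Define
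$$\operatorname{reg}_\theta(x)=r-\theta^\top x\in[0,2r],\qquad R_T(\theta)=\mathbb E_\theta\sum_{t\le T}\operatorname{reg}_\theta(x_t).$$
Let $N_T(\theta)$ be the expected number of rounds with $\operatorname{supp}(x_t)\not\subseteq S^\star$. Finally, set
$$g_i=1-b^2/\theta_i^2\quad(i\in S^\star),\qquad G=G(\theta)=\sum_{i\in S^\star}\sqrt{g_i}.$$

**Roadmap.** Section 3 treats a fixed parameter, Section 4 treats the uniform prior, and Section 5 gives the lower bounds. Full proofs are in the appendices. All three sections use the following proposition.

**Proposition 1 (Regret of a Sparse Action).**

*(a) For weights $z\in\mathbb R^d$, define scores $\phi_i=2z_i\theta_i-z_i^2=\theta_i^2-(z_i-\theta_i)^2$ and $\phi(S)=\sum_{i\in S}\phi_i$. If $|S|\le H$ and $z_S\neq0$, the action $x(z,S)=z_S/\|z_S\|$ satisfies*
$$\operatorname{reg}_\theta(x(z,S))\le 2\,\big(r^2-\phi(S)\big)/r.$$

*(b) Every $x\in\mathcal X_H$ satisfies $\operatorname{reg}_\theta(x)\ge\sum_{i\in S^\star}\ell_i^\theta(x)$, where*
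$$\ell_i^\theta(x)=\frac r2\Big(x_i-\frac{\theta_i}r\Big)^2\cdot\begin{cases}1,&x_i\ne0,\\ g_i,&x_i=0.\end{cases}$$

*(c) Every $x\in\mathcal X_H$ satisfies*
$$\operatorname{reg}_\theta(x)+\frac r2\,\mathbb 1\{\operatorname{supp}(x)\not\subseteq S^\star\}\ \ge\ \frac r2\sum_{i\in S^\star}\Big(x_i-\frac{\theta_i}r\Big)^2.$$

## 3 Exploration by Swapping

**Key ideas.** To learn $\theta_i$, the learner must move $x_i$ away from its optimal value. Part (b) of Proposition 1 singles out one move that can be cheap. Setting $x_i$ exactly to zero frees a slot, and filling that slot with the runner-up coordinate $j$ reduces the cost by the factor $g_i$.

The resulting observation also involves the unknown $\theta_j$. However, the same $j$ serves for every $i$, so this nuisance affects only one direction in $\mathbb R^{S^\star}$. One further action measures that direction. When the top magnitudes are nearly tied, this action is itself nearly optimal.

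### 3.1 SWAP Algorithm

**Algorithm 1 (SWAP).**

1. *Warm-up.* In cycle $n=1,2,\dots$, play $\mathbf e_1,\dots,\mathbf e_d$. Let $\tilde\theta$ be the vector of sample means, with sorted magnitudes $\tilde a_i$. Stop when
$$\tilde a_H-\tilde a_{H+1}\ge10\varepsilon_n,\qquad \varepsilon_n=\sqrt{2d\log(2dT^2)/n}.$$
Let $S$ index the $H$ largest magnitudes and let $j$ index the next one. Put $J=S\cup\{j\}$, $\tilde r=\|\tilde\theta_S\|$ and $\tilde g_i=1-\tilde\theta_j^2/\tilde\theta_i^2$.
2. *Swaps.* For each $i\in S$, play $x(\tilde\theta,J\setminus\{i\})$ for $n_i=\lceil \tilde r\sqrt T/(\tilde\theta_i^2\sqrt{\tilde g_i})\rceil$ rounds. Let $y_i$ be the average reward multiplied by $\|\tilde\theta_{J\setminus\{i\}}\|$.
3. *Anchor.* Let $v$ be the unit vector on $S$ in the direction $(1/\tilde\theta_i)_{i\in S}$. Play it for $\lceil\sqrt T/\tilde r\rceil$ rounds, with average reward $y_0$.
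4. *Commit.* In all remaining rounds play $x(\hat\theta,S)$, where
$$\hat\theta=y_0v-(I-vv^\top)\,(y_i/\tilde\theta_i)_{i\in S}.$$

The algorithm uses only sorting and vector arithmetic, and needs no knowledge of $\theta$.

### 3.2 Regret Analysis for Algorithm 1

**Theorem 1 (Regret of SWAP).** *For every $T$ and every $\theta$ with $\Delta_{\min}>0$,*
$$R_T(\theta)\le C\,G(\theta)\sqrt T+C_{\rm gap},\qquad C_{\rm gap}=C\,dr\Big(1+\frac{d\log(dT)}{\Delta_{\min}^2}\Big).$$

*Proof Sketch.* Swap $i$ costs $\mathcal O(\theta_i^2g_i/r)$ per round. It contributes variance $\mathcal O(r^2/(n_i\theta_i^2))$ to $\hat\theta$, and a unit of variance costs $\mathcal O(T/r)$ in the last step. The choice of $n_i$ makes both totals of order $\sqrt{g_iT}$. See Appendix B.

The warm-up term has the same order $d^2/\Delta_{\min}^2$ as that of APSEE with coordinate exploration.

## 4 Uniformly Distributed Parameters

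Now let $\theta$ be uniform on $[-1,1]^d$ with $d\ge4H$, and write $\mathrm{BR}_T=\mathbb E\,R_T(\theta)$. The top magnitudes lie within about $H/d$ of each other, which suggests a coefficient $G\approx H\sqrt{H/d}$. Theorem 1 cannot simply be averaged, because $\mathbb E\,\Delta_{\min}^{-2}=\infty$. We need an algorithm that also searches cheaply and does not wait for the support to be certified.

**Key ideas.** We keep a pool of at least $2H$ strong coordinates and exchange many of them at once. Every $H$-subset of the pool is nearly optimal, so the weights can be learned at low cost. We then freeze the *weights* and only afterwards settle the *support*. This reverses the order used in [1].

### 4.1 Measuring Many Swaps at Once

Put $L=\log T$. An estimate has *accuracy $\epsilon$* if, given $\theta$ and the past, its error is a centered Gaussian with variance at most $\epsilon^2/(12L)$. The following design adapts that of [9].

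**Lemma 1.** *Let $F,P\subseteq[d]$ be disjoint, with $m=|P|$ and $k=H-|F|$ satisfying $0<k<m$. Fix weights with $0<|z_i|\le1$ on $F\cup P$, an index $i_0\in P$, and $\epsilon\le1$. All differences $\phi_i-\phi_{i_0}$, $i\in P$, can be estimated to accuracy $\epsilon$ in at most*
$$\frac{C\,mHL}{\min\{k,m-k\}\,\epsilon^2}$$
*rounds, using only actions $x(z,F\cup B)$ with $B\subseteq P$ and $|B|=k$. If $F=\emptyset$, the same holds for the scores $\phi_i$ themselves.*

### 4.2 POOL Algorithm

Suppose first that $d\le\sqrt{HT}$. Let $\delta$ be the largest power of two with $\delta\le1/32$ and $\delta^2\le HL/\sqrt{dT}$. To *prune at level $\epsilon$* is to delete from the pool every coordinate whose estimated magnitude is more than $2\epsilon$ below the $2H$-th largest estimate.

**Algorithm 2 (POOL).**

1. *Signs.* Estimate each $\theta_i$ to accuracy $1/16$ by playing $\mathbf e_i$. If the $2H$-th largest estimated magnitude is below $1/4$, switch to the fallback described below. Otherwise prune $P=[d]$ at level $1/16$, and let $z_i\in\{\pm1\}$ be the estimated signs.
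2. *Weights.* For $\epsilon=1/32,1/64,\dots,\delta$, use Lemma 1 with $F=\emptyset$ to estimate $z_i\theta_i=(\phi_i+1)/2$ for $i\in P$ to accuracy $\epsilon$. Treat these as estimated magnitudes and prune at level $\epsilon$. At the end, multiply each $z_i$ by its last estimate, clipped to $[1/16,1]$.
3. *Support.* Start with $F=\emptyset$. For $\epsilon=1,1/2,\dots,\delta^2$, as long as $k=H-|F|$ satisfies $0<k<|P|$:
   - Use Lemma 1 to estimate the scores in $P$, up to a common shift, to accuracy $\epsilon$. Sort the estimates as $\hat\phi_{(1)}\ge\hat\phi_{(2)}\ge\cdots$.
   - Move $i$ from $P$ to $F$ if $\hat\phi_i>\hat\phi_{(k+1)}+2\epsilon$. Delete $i$ if $\hat\phi_i<\hat\phi_{(k)}-2\epsilon$.
4. *Commit.* Complete $F$ to an $H$-set $S$ with any elements of $P$, and play $x(z,S)$.

The fallback is the policy of [4, Theorem 1]. That policy has expected regret at most $288d\sqrt T$ on any compact subset of the unit ball, for $\|\theta\|\le1$ and $1$-sub-Gaussian noise. Dividing rewards by $\sqrt d$ gives regret at most $288d^{3/2}\sqrt T$ in our setting.

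If $d>\sqrt{HT}$ and $T\ge16H$, we run the algorithm on the first $\lfloor\sqrt{HT}\rfloor$ coordinates. If $T<16H$, we play arbitrarily.

### 4.3 Regret Analysis for Algorithm 2

Define
$$\Psi=\min\Big\{\sqrt H\,T,\ H\sqrt T,\ d\sqrt H+H^{3/2}\sqrt{T/d}\Big\}.$$

**Theorem 2 (Bayes Regret of POOL).** *For $d\ge4H$ and all $T$, we have $\mathrm{BR}_T\le C\,\Psi\log^2(2T)$. If also $d\le\sqrt{HT}$, then*
$$\mathrm{BR}_T\le C\Big(d\sqrt H\log^2T+H^{3/2}\sqrt{T/d}\Big).\tag{1}$$

*Proof Sketch.* At level $\epsilon$ of Step 2, the pool has about $H+d\epsilon$ members and each round costs about $\sqrt H(H/d+\epsilon)$. The choice of $\delta$ balances the last level against the error in the frozen weights. In Step 3, only $\mathcal O(d\epsilon)$ coordinates are undecided on average, and every level costs $\mathcal O(d\sqrt HL)$. See Appendix C.

## 5 Lower Bounds

**Theorem 3 (Local Lower Bounds).** *Fix $\theta$ with $\Delta_{\min}>0$, and let $T\ge256\,r^2/\Delta_{\min}^4$. Let $\mathcal N$ be the set of parameters $\theta'$ with optimal reward $r$ and $\|\theta'-\theta\|_\infty\le(r^2/T)^{1/4}$. Every policy satisfies*
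$$\text{(a)}\ \ \sup_{\theta'\in\mathcal N}R_T(\theta')\ge\frac{G(\theta)\sqrt T}{240},\qquad\quad \text{(b)}\ \ \sup_{\theta'\in\mathcal N}\Big(R_T(\theta')+\frac r2N_T(\theta')\Big)\ge\frac{H\sqrt T}{192}.$$

*Proof Sketch.* Pair the coordinates of $S^\star$ and rotate each pair slightly. Proposition 1 bounds the information about each rotation by the regret incurred on that pair. The largest coordinate needs a separate rotation, against all other coordinates together. See Appendix D.

Every $\theta'\in\mathcal N$ is within $\Delta_{\min}/4$ of $\theta$ in each entry. It therefore has optimal support $S^\star$, gap at least $\Delta_{\min}/2$, and $G(\theta')\asymp G(\theta)$. By Theorems 1 and 3(a), the minimax regret over $\mathcal N$ is $\Theta(G\sqrt T)$ once $G\sqrt T\ge C_{\rm gap}$.

Part (b) gives the price of locking. APSEE with confidence parameter $1/T$ has $N_T=\mathcal O(\log T)$ on $\mathcal N$. Any policy with this property has regret $\Omega(H\sqrt T)$ somewhere in $\mathcal N$ for large $T$, however it explores inside the support. If $a_1=\dots=a_H=1$ and $b=1-\epsilon$, then $G\le H\sqrt{2\epsilon}$, so locking loses a factor of order $\epsilon^{-1/2}$.

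**Theorem 4 (Bayes Lower Bounds).** *Let $d\ge4H$.*

*(a) For all $T$, every policy has $\mathrm{BR}_T\ge c\,\Psi$.*

*(b) If $T\ge1296\,d^4/H^3$, every learner that is told $S^\star$ and plays only actions supported in $S^\star$ has $\mathrm{BR}_T\ge cH\sqrt T$.*

*Proof Sketch.* Integration by parts shows that no policy earns more than $\sqrt H\,(1-\tfrac12\min\{1,\sqrt{H/T}\})$ per round. This gives the first three regimes below. The last regime and part (b) follow by averaging the rotation argument over the prior. See Appendix D.

Theorems 2 and 4 give the optimal Bayes regret up to a factor $\log^2(2T)$:

| Horizon | $T\le H$ | $H\le T\le d^2/H$ | $d^2/H\le T\le d^3/H^2$ | $T\ge d^3/H^2$ |
|---|---|---|---|---|
| Regret | $\sqrt H\,T$ | $H\sqrt T$ | $d\sqrt H$ | $H^{3/2}\sqrt{T/d}$ |

The bounds match up to constants once $T\ge d^3\log^4T/H^2$.

For fixed large $T$, the rate falls with $d$ until $d\asymp H^{2/3}T^{1/3}$, where it equals $H^{7/6}T^{1/3}$, and then climbs back to $H\sqrt T$. The top magnitudes concentrate as $d$ grows, but part (b) shows that this alone does not explain the fall. At $d=\lfloor H^{3/4}T^{1/4}/6\rfloor$, an uninformed learner pays $\tilde{\mathcal O}(H^{9/8}T^{3/8})$, while a learner confined to the true support pays $\Omega(H\sqrt T)$.

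## 6 Conclusion

A strong runner-up makes the support harder to identify, but it makes the weights cheaper to learn. Over long horizons the second effect dominates, and the optimal coefficient of $\sqrt T$ is of order $G$.

Our results concern the Euclidean ball. We leave open the corresponding coefficient for other smooth bodies, the optimal warm-up term in Theorem 1, and the exact logarithmic factors in the Bayes regret.

---

**Organization of the Appendix.** Appendices A–D contain the proofs for Sections 2–5, in order. An algorithm may reach round $T$ in the middle of a step. Instantaneous regret is nonnegative, so in upper bounds we may charge each exploration step in full and charge the final action for $T$ rounds.

## A Omitted Proofs in Section 2

**Proof of Proposition 1.** (a) Let $y=\theta^\top x(z,S)$, so that $\phi(S)=2\|z_S\|y-\|z_S\|^2$. If $y\ge0$, then $\phi(S)\le y^2\le ry$, which gives the claim. If $y<0$, then $\phi(S)\le0$ and the claimed bound is at least $2r$.

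(b), (c) Let $k$ be the number of nonzero entries of $x$ outside $S^\star$. Since $\|x\|\le1$,
$$\begin{aligned}\frac2r\operatorname{reg}_\theta(x)\ge1+\|x\|^2-\frac2r\theta^\top x&=\sum_{i\in S^\star}\Big(x_i-\frac{\theta_i}r\Big)^2+\sum_{j\notin S^\star}\Big(x_j^2-\frac{2\theta_jx_j}r\Big)\\&\ge\sum_{i\in S^\star}\Big(x_i-\frac{\theta_i}r\Big)^2-\frac{kb^2}{r^2}.\end{aligned}$$
Part (c) follows from $kb^2\le r^2\,\mathbb 1\{k>0\}$. For (b), sparsity forces at least $k$ indices $i\in S^\star$ to have $x_i=0$. Subtracting $b^2/r^2$ from each term with $x_i=0$ turns $\theta_i^2/r^2$ into $g_i\theta_i^2/r^2$. ∎

## B Omitted Proofs in Section 3

**Proof of Theorem 1.**

**Warm-up.** By a Gaussian tail bound and a union bound, $\|\tilde\theta-\theta\|\le\varepsilon_n$ for all cycles $n\le T$, except with probability $1/T$. The exception costs at most $2r$.

Otherwise, the empirical gap is within $2\varepsilon_n$ of $\Delta_{\min}$. So the warm-up has stopped once $12\varepsilon_n\le\Delta_{\min}$, and it costs at most $C_{\rm gap}$.

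Condition on the warm-up, with error at most its final radius $\varepsilon$. The stopping rule gives $\varepsilon\le\Delta_{\min}/8$. Hence $S=S^\star$, the signs on $S$ are correct, $\big||\tilde\theta_j|-b\big|\le\varepsilon$, and $b-2\varepsilon\le|\theta_j|\le b$. For $i\in S$, each of $|\tilde\theta_i|\pm|\tilde\theta_j|$ is within a factor $1\pm\frac14$ of $|\theta_i|\pm b$. Consequently
$$|\tilde\theta_i|\asymp|\theta_i|,\qquad\tilde r\asymp r,\qquad\tilde g_i\asymp g_i.$$

**Swaps.** We have $\theta_i^2-\theta_j^2\le\frac54(\theta_i^2-b^2)$ and $\varepsilon^2\le\frac1{64}(\theta_i^2-b^2)$. By Proposition 1(a), one play of swap $i$ costs at most
$$2(\theta_i^2-\theta_j^2+\varepsilon^2)/r\le3\theta_i^2g_i/r.$$
Multiplying by $n_i$ and summing gives at most $CG\sqrt T+3r$.

**Anchor.** Work in $\mathbb R^S$. Let $u=\theta_S/r$, $\tilde u=\tilde\theta_S/\tilde r$, $\Pi=I-uu^\top$ and $\bar g=\max_ig_i$. Then
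$$v^\top\tilde u=\frac{H}{\tilde r\,\|(1/\tilde\theta_i)_{i\in S}\|}\ge\frac{\tilde a_H}{\tilde a_1}.$$
So the squared distance from $v$ to the line through $\tilde u$ is at most $1-\tilde a_H^2/\tilde a_1^2\le\max_i\tilde g_i\le C\bar g$. Also $\|\Pi\tilde u\|\le\varepsilon/\tilde r\le C\Delta_{\min}/a_1\le C\bar g$. Therefore
$$\|\Pi v\|^2\le C\bar g\le CG.\tag{2}$$

A unit vector $x\in\mathbb R^S$ with $u^\top x\ge0$ satisfies
$$\operatorname{reg}_\theta(x)\le r\big(1-(u^\top x)^2\big)=r\|\Pi x\|^2.\tag{3}$$
This applies to $v$, whose signs agree with those of $u$. So the anchor costs at most $CG\sqrt T+r$.

**Commit.** Since $\mathbb Ey_i=\tilde\theta_J^\top\theta-\tilde\theta_i\theta_i$, the vector $(-\mathbb Ey_i/\tilde\theta_i)_{i\in S}$ equals $\theta_S$ plus a multiple of $v$. Also $\mathbb Ey_0=v^\top\theta_S$. Hence
$$\xi:=\hat\theta-\theta_S=\zeta_0v-(I-vv^\top)(\zeta_i)_{i\in S},$$
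where the $\zeta$'s are independent centered Gaussians with
$$\operatorname{Var}\zeta_0\le\frac{\tilde r}{\sqrt T},\qquad\operatorname{Var}\zeta_i\le\frac{\tilde r^2}{n_i\tilde\theta_i^2}\le\tilde r\sqrt{\frac{\tilde g_i}T}.$$
By (2), $\mathbb E\|\Pi\xi\|^2\le CrG/\sqrt T$. Moreover, $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2\le Cr^2H^2/T$.

If $\|\xi\|\le r/2$, then (3) bounds the regret of the final action by $4\|\Pi\xi\|^2/r$. Otherwise that regret is at most $2r\le32\|\xi\|^4/r^3$. The last step thus costs at most $CG\sqrt T+CH^2/r$ in expectation. Since $\Delta_{\min}\le r$, the second term is absorbed in $C_{\rm gap}$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 1

If $Y$ is the reward of $x(z,S)$, then $2\|z_S\|Y-\|z_S\|^2$ is Gaussian with mean $\phi(S)$ and variance at most $4H$.

Let $\nu$ be the largest power of two not exceeding $\min\{k,m-k\}$. Cover $P$ by at most $2m/\nu$ blocks of size $2\nu$, each containing $i_0$. For a block $U$, fix $k-\nu$ elements of $P\setminus U$. This is possible because $\nu\le m-k$.

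Each nonconstant row $\chi$ of the Sylvester–Hadamard matrix of order $2\nu$ splits $U$ into two halves. Play each half $n$ times, together with $F$ and the fixed elements. The difference of the two averages estimates $\chi^\top\phi_U$ with variance at most $8H/n$. Now
$$\phi_i-\phi_{i_0}=\frac1{2\nu}\sum_\chi(\chi_i-\chi_{i_0})\,\chi^\top\phi_U.$$
The constant row contributes nothing, and $\sum_\chi(\chi_i-\chi_{i_0})^2\le4\nu$. So the resulting estimate has variance at most $8H/(\nu n)$.

Take $n=\lceil CHL/(\nu\epsilon^2)\rceil$. At most $8mn$ rounds are used, and the rounding is harmless because $\nu\le H$.

If $F=\emptyset$, also play one fixed $H$-set $B$ for $\lceil CL/\epsilon^2\rceil$ rounds, and use
$$\phi_{i_0}=\frac{\phi(B)}H-\frac1H\sum_{i\in B}(\phi_i-\phi_{i_0}).$$
Standard deviations at most add, so enlarging $C$ gives accuracy $\epsilon$ for every $\phi_i$. ∎

### C.2 Proof of Theorem 2

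Assume first that $4H\le d\le\sqrt{HT}$, so that $d\le T$. The definition of $\delta$ gives
$$\delta^{-2}\le1024+4\sqrt{dT}/(HL).\tag{4}$$
In particular, there are $\mathcal O(L)$ levels and $\mathcal O(dL)$ estimates.

Let $\mathcal E$ be the event that no estimate errs by more than its accuracy. Each one fails with probability at most $2T^{-6}$, so $\mathcal E^c$ contributes $\mathcal O(1)$ to the regret.

**Step 1 and the fallback.** Step 1 costs at most $Cd\sqrt HL$. On $\mathcal E$, the fallback is used only if $a_{2H}<5/16$. Since $2H\le d/2$, Hoeffding's inequality bounds the probability of this by $e^{-d/15}$. The fallback therefore contributes at most $288e^{-d/15}d^{3/2}\sqrt T\le C\sqrt{T/d}$.

From now on, all expectations are restricted to the event that $\mathcal E$ holds and the fallback is not used. On this event $a_{2H}\ge3/16$, so $r\ge3\sqrt H/16$. Every pool member has $|\theta_i|\ge1/16$ and a correctly estimated sign.

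**Step 2.** By induction, after pruning at level $\epsilon$ the pool contains the top $2H$ coordinates, and all its members have $|\theta_i|\ge a_{2H}-4\epsilon$. During level $\epsilon$, each round therefore costs at most $\sqrt H(1-a_{2H}+8\epsilon)$. By Lemma 1, there are at most $C|P|L/\epsilon^2$ such rounds.

Given $a_{2H}\ge3/16$, the smaller magnitudes are distributed as independent uniforms on $[0,a_{2H}]$. So the number of magnitudes that are at least $a_{2H}-8\epsilon$ has conditional mean at most $2H+Cd\epsilon$. Also $\mathbb E(1-a_{2H})\le2H/d$. Level $\epsilon$ thus has expected cost at most
$$\frac{C\sqrt HL}{\epsilon^2}(H+d\epsilon)\Big(\frac Hd+\epsilon\Big)\le C\sqrt HL\Big(d+\frac{H^2}{d\epsilon^2}\Big).$$
By (4), the sum over levels is at most the right side of (1).

**Error of the frozen weights.** Clipping does not increase errors. So $|z_i-\theta_i|\le\delta$ on the pool, and $\mathbb E\|z_{S^\star}-\theta_{S^\star}\|^2\le H\delta^2/L$.

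Let $S^\circ$ maximize $\phi$ over the $H$-subsets of the pool left by Step 2. Then $\phi(S^\circ)\ge\phi(S^\star)=r^2-\|z_{S^\star}-\theta_{S^\star}\|^2$. Proposition 1(a) bounds the regret of any later action $x(z,S)$ by
$$\frac C{\sqrt H}\|z_{S^\star}-\theta_{S^\star}\|^2+\frac C{\sqrt H}\big(\phi(S^\circ)-\phi(S)\big).\tag{5}$$
Over $T$ rounds, the first term contributes at most $CT\sqrt H\delta^2/L\le CH^{3/2}\sqrt{T/d}$. It remains to bound the second.

**Undecided coordinates.** Step 3 preserves $F\subseteq S^\circ\subseteq F\cup P$. Indeed, an accepted score exceeds the $(k+1)$-th largest true score in $P$, and a deleted score is below the $k$-th largest. Every $i$ still in $P$ after level $\epsilon$ therefore satisfies
$$\phi^{(H)}-4\epsilon\le\phi_i\le\phi^{(H+1)}+4\epsilon,$$
where $\phi^{(n)}$ is the $n$-th largest score at the start of Step 3. In particular, the surviving scores differ by at most $8\epsilon$.

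Since $\theta_i^2-\delta^2\le\phi_i\le\theta_i^2$ and $\delta^2\le\epsilon$, the survivors satisfy
$$a_H^2-5\epsilon\le\theta_i^2\le a_{H+1}^2+5\epsilon.\tag{6}$$
Let $M(\epsilon)$ be the number of indices in $[d]$ that satisfy (6). Let $\tau_i$ be the $H$-th largest magnitude among the coordinates other than $i$. It equals $a_{H+1}$ for $i\in S^\star$ and $a_H$ otherwise, so (6) implies $|\theta_i^2-\tau_i^2|\le5\epsilon$.

On our event $\tau_i\ge3/16$. Under the prior, $\theta_i$ is independent of $\tau_i$, so these two conditions hold together with probability at most $C\epsilon$. Hence
$$\mathbb EM(\epsilon)\le Cd\epsilon.$$

**Steps 3 and 4.** During level $\epsilon$ we have $m=|P|\le M(2\epsilon)$, and the scores in $P$ differ by at most $16\epsilon$. Both facts are trivial at $\epsilon=1$.

A played set $S$ differs from $S^\circ$ by at most $\min\{k,m-k\}$ exchanges within $P$. So $\phi(S^\circ)-\phi(S)\le16\epsilon\min\{k,m-k\}$. By Lemma 1, the second term of (5) contributes at most
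$$C\sqrt HL\,\mathbb EM(2\epsilon)/\epsilon\le Cd\sqrt HL$$
per level.

If Step 3 stops early, the final set is $S^\circ$. Otherwise its score is within $8\delta^2M(\delta^2)$ of $\phi(S^\circ)$. This contributes at most $CTd\delta^4/\sqrt H\le CH^{3/2}L^2$, and (1) follows. In the present range, $\Psi\asymp d\sqrt H+H^{3/2}\sqrt{T/d}$.

**Remaining ranges.** If $T<16H$, any policy has regret at most $2\sqrt HT\le8\Psi$.

If $T\ge16H$ and $d>\sqrt{HT}$, then $\Psi=H\sqrt T$. For any number $d'\ge H$ of uniform coordinates, Cauchy–Schwarz and $\mathbb Ea_i=1-i/(d'+1)$ show that their optimal reward $r'$ satisfies
$$\mathbb Er'\ge\sqrt H\Big(1-\frac{H+1}{2(d'+1)}\Big).\tag{7}$$
Since $r\le\sqrt H$, restricting to $d'=\lfloor\sqrt{HT}\rfloor\ge4H$ coordinates loses at most $H\sqrt T$. Applying (1) with $d'$ completes the proof. ∎

## D Omitted Proofs in Section 5

### D.1 Two Rotation Lemmas

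**Lemma 2.** *Let $r>0$, $\gamma\in(0,1]$ and $\delta=(r^2\gamma/T)^{1/4}$. Let $q,q'\in\mathbb R^2$ have equal norms and $\|q-q'\|=\delta/r$. Suppose that $\theta,\theta'$, a linear map $w:\mathbb R^d\to\mathbb R^2$, and measurable losses $\ell,\ell'\ge0$ satisfy, for all $x\in\mathcal X_H$,*
$$(\theta-\theta')^\top x=r(q-q')^\top w(x),\qquad \ell(x)\ge\frac{r\gamma}2\|w(x)-q\|^2,\qquad\ell(x)+\ell'(x)\ge\frac{\delta^2}{4r}.$$
*Then for every policy, $Z=\sum_t\ell(x_t)$ and $Z'=\sum_t\ell'(x_t)$ satisfy $\mathbb E_\theta Z+\mathbb E_{\theta'}Z'\ge\sqrt{\gamma T}/32$.*

*Proof.* Equal norms give $(q-q')^\top q=\delta^2/(2r^2)$. Hence $|(\theta-\theta')^\top x|\le\delta\|w(x)-q\|+\delta^2/(2r)$. By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\frac12\,\mathbb E_\theta\sum_t\big((\theta-\theta')^\top x_t\big)^2\le\frac{2\,\mathbb E_\theta Z}{\sqrt{\gamma T}}+\frac\gamma4.$$

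Suppose $\mathbb E_\theta Z<\sqrt{\gamma T}/32$. Then the divergence is at most $5/16$, so by Pinsker's inequality the total variation distance is below $1/2$. By Markov's inequality, the event $\{Z<\sqrt{\gamma T}/8\}$ has probability at least $3/4$ under $\theta$, and hence at least $1/4$ under $\theta'$. Since $Z+Z'\ge\sqrt{\gamma T}/4$ always, $\mathbb E_{\theta'}Z'\ge\sqrt{\gamma T}/32$. ∎

For a two-element set $p\subseteq S^\star$, define
$$\Lambda_p(\theta)=\mathbb E_\theta\sum_t\sum_{i\in p}\ell_i^\theta(x_t),\qquad\bar\Lambda_p(\theta)=\mathbb E_\theta\sum_t\sum_{i\in p}\frac r2\Big(x_{t,i}-\frac{\theta_i}r\Big)^2.$$

**Lemma 3.** *Let $\gamma\in(0,1]$, and suppose $\delta=(r^2\gamma/T)^{1/4}<|\theta_i|-b$ for both $i\in p$. Obtain $\theta'$ by rotating $\theta_p$ counterclockwise in its plane until it has moved a distance $\delta$. Then $\theta'$ has the same $S^\star$, $b$ and $r$ as $\theta$. Moreover:*

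*(i) if $\gamma\le\min_{i\in p}g_i$, then $\Lambda_p(\theta)+\Lambda_p(\theta')\ge\sqrt{\gamma T}/32$;*

*(ii) if $\gamma=1$, then $\bar\Lambda_p(\theta)+\bar\Lambda_p(\theta')\ge\sqrt T/32$.*

*Proof.* Both magnitudes stay above $b$ and $\|\theta_p\|$ is unchanged, which gives the first claim.

Apply Lemma 2 with $w(x)=x_p$, $q=\theta_p/r$ and $q'=\theta'_p/r$. Its first two conditions are immediate. In case (ii), and in case (i) when both entries of $x_p$ are nonzero,
$$\ell+\ell'=\frac r2\big(\|x_p-q\|^2+\|x_p-q'\|^2\big)\ge\frac{\delta^2}{4r}.$$
In case (i) with $x_i=0$ for some $i\in p$, we have $\ell\ge(\theta_i^2-b^2)/(2r)\ge\delta^2/(2r)$. ∎

### D.2 Proof of Theorem 3

By symmetry, assume $\theta_i=a_i$, so that $g_1\ge\dots\ge g_H$. Every displacement $\delta$ below is at most $(r^2/T)^{1/4}\le\Delta_{\min}/4$.

*Step 1: Pairs.* For $k\le\lfloor H/2\rfloor$, let $p_k=\{2k-1,2k\}$ and $\gamma_k=g_{2k}$. Independently for each $k$, with probability $1/2$, apply the rotation of Lemma 3 to $p_k$. The resulting random parameter lies in $\mathcal N$.

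Whatever the other choices are, Lemma 3(i) shows that $\Lambda_{p_k}$ averages at least $\sqrt{g_{2k}T}/64$ over the $k$-th choice. Proposition 1(b) then gives
$$\sup_{\mathcal N}R_T\ge\frac{\sqrt T}{64}\sum_k\sqrt{g_{2k}}\ge\frac{(G-\sqrt{g_1})\sqrt T}{128}.\tag{8}$$
The same argument with $\gamma_k=1$, Lemma 3(ii) and Proposition 1(c) gives the bound $\lfloor H/2\rfloor\sqrt T/64\ge H\sqrt T/192$. This proves (b).

*Step 2: The largest coordinate.* Put $u=\theta/r$, $\rho=\sqrt{1-u_1^2}\ge u_2$, $\gamma=g_1/3$ and $\delta=(r^2\gamma/T)^{1/4}$. Let
$$q=(u_1,\rho),\qquad w(x)=\Big(x_1,\ \frac1\rho\sum_{j\ge2}u_jx_j\Big).$$
Rotate $q$ toward $(1,0)$ to a unit vector $q'$ at distance $\delta/r<\rho$. Then $q_1'\ge u_1$ and $0<q_2'\le\rho$.

Define $\theta'_1=rq'_1$ and $\theta_j'=\theta_jq_2'/\rho$ for $j\ge2$. The ordering of the entries is preserved, the optimal reward is still $r$, and each entry moves by at most $\delta$. So $\theta'\in\mathcal N$. Also $\theta^\top x=r\,q^\top w(x)$ and $\theta'^\top x=r\,q'^\top w(x)$.

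We check Lemma 2 for $\ell=\operatorname{reg}_\theta$ and $\ell'=\operatorname{reg}_{\theta'}$, using
$$\|w-q\|^2=2\ell/r+\|w\|^2-1$$
and the same identity for $q'$ and $\ell'$.

- If $x_1\ne0$, at most $H-1$ other entries are nonzero, so $\|w\|\le1$. Then $\ell\ge\frac r2\|w-q\|^2$ and $\ell'\ge\frac r2\|w-q'\|^2$, and both conditions follow.
- If $x_1=0$, then $(u^\top x)^2\le\rho^2+b^2/r^2=1-u_1^2g_1$. Hence $\ell\ge ru_1^2g_1/2\ge\delta^2/(2r)$. Moreover,
$$\|w\|^2-1\le\frac{b^2}{r^2\rho^2}\le\min\Big\{1,\frac{u_1^2}{1-u_1^2}\Big\}\le2u_1^2\le\frac{4\ell}{rg_1}.$$
So $\|w-q\|^2\le6\ell/(rg_1)$, as required.

Lemma 2 gives $\sup_{\mathcal N}R_T\ge\sqrt{g_1T/3}/64\ge\sqrt{g_1T}/112$. Together with (8), this yields $G\sqrt T\le(128+112)\sup_{\mathcal N}R_T$, which is (a). ∎

### D.3 Proof of Theorem 4

Put $\kappa=(H+1)/(d+1)$. Then $H/d<\kappa\le\min\{2H/d,\,1/3\}$.

*Step 1: The cost of finding strong coordinates.* Let $\epsilon=\min\{1,\sqrt{H/T}\}$ and
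$$\psi(y)=\tfrac12\big(\epsilon^2-(|y|-1+\epsilon)_+^2\big).$$
On $[-1,1]$ we have $\psi(\pm1)=0$, $0\le\psi\le\epsilon^2/2$ and $|y+\psi'(y)|\le1-\epsilon$.

The gradient in $\theta$ of the log-likelihood before round $t$ is $D_t=\sum_{n<t}\eta_nx_n$, and $\mathbb E\|D_t\|^2\le T$. The action $x_t$ is a function of the history and the policy's own randomness. Integrating by parts in $\theta_i$ under the uniform prior therefore gives
$$-\mathbb E[\psi'(\theta_i)\,x_{t,i}]=\mathbb E[\psi(\theta_i)\,x_{t,i}D_{t,i}].$$
Using $\|x_t\|_1\le\sqrt H$ and $\|x_t\|\le1$, we obtain
$$\begin{aligned}\mathbb E\,\theta^\top x_t&=\mathbb E\sum_i\big(\theta_i+\psi'(\theta_i)\big)x_{t,i}+\mathbb E\sum_i\psi(\theta_i)x_{t,i}D_{t,i}\\&\le(1-\epsilon)\sqrt H+\frac{\epsilon^2}2\sqrt T\le\Big(1-\frac\epsilon2\Big)\sqrt H.\end{aligned}$$

By (7), $\mathbb Er\ge(1-\kappa/2)\sqrt H$. So each round has expected regret at least $\sqrt H(\epsilon-\kappa)/2$. For $T\le T_1=\lfloor H/(4\kappa^2)\rfloor$ we have $\epsilon\ge2\kappa$, and hence $\mathrm{BR}_T\ge T\sqrt H\epsilon/4$. For larger $T$, apply this bound to the first $T_1$ rounds. In all cases,
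$$\mathrm{BR}_T\ge c\min\{\sqrt HT,\ H\sqrt T,\ d\sqrt H\}.\tag{9}$$
If $T\le216H/\kappa^3$, then $H^{3/2}\sqrt{T/d}\le15d\sqrt H$, and (9) proves (a).

*Step 2: The cost of learning the weights.* Let $T>216H/\kappa^3$. The variable $s=1-b$ has the $\mathrm{Beta}(H+1,d-H)$ distribution, so $\mathbb Es=\kappa$ and $\mathbb Es^2\le2\kappa^2$. By the Paley–Zygmund inequality, $s\ge\kappa/2$ with probability at least $1/8$.

Condition on $S^\star$, on all signs, and on the entries outside $S^\star$, and suppose $s\ge\kappa/2$. The magnitudes on $S^\star$ are then independent and uniform on $[b,1]$. Choose $\lfloor H/2\rfloor$ disjoint pairs in $S^\star$.

Fix one pair $p$ and condition also on all entries outside it. Then $\theta_p$ is uniform on a square of side $s$. Let $Q$ be the concentric square of side $s/3$, which has probability $1/9$. On $Q$,
$$g_i\ge|\theta_i|-b\ge s/3\qquad(i\in p).$$
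Take $\gamma=s/3$. Since $r^2\le H$ and $T>27H/s^3$, the displacement in Lemma 3 is below $s/3$. So the lemma applies on $Q$, and its rotation maps $Q$ into the large square.

The rotation angle depends only on $\|\theta_p\|$, so this map is injective and preserves area. Integrating Lemma 3(i) over $Q$ gives
$$2\,\mathbb E\Lambda_p\ge\frac19\cdot\frac{\sqrt{sT/3}}{32}.$$
Sum over the pairs, apply Proposition 1(b), and remove the conditioning. This yields
$$\mathrm{BR}_T\ge cH\sqrt{\kappa T}\ge cH^{3/2}\sqrt{T/d}.$$
Together with (9), this proves (a).

*Step 3: A learner confined to $S^\star$.* Step 2 conditions on $S^\star$, so it also applies to a learner that is told this set. If $T\ge1296d^4/H^3$ and $s\ge\kappa/2$, then $(r^2/T)^{1/4}<s/3$. We may therefore repeat Step 2 with $\gamma=1$ and Lemma 3(ii). The indicator in Proposition 1(c) vanishes for a confined learner, so $\mathrm{BR}_T\ge cH\sqrt T$. ∎
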